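# Joint Data Ordering Balances Every Nonlinear Update, for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $M$ objectives has its own order of $K$ samples, a dynamic weighting method has $K^M$ possible updates, and the orders decide which $K$ of them are taken in an epoch. The update is nonlinear in the gradients, so balancing the gradients does not balance the updates. We prove that joint ordering can nevertheless balance every bounded update rule, at no cost in the number of objectives. In dimension $d$, there are $M$ permutations whose epoch total is within $O(\sqrt d)$ of $K$ times the average update. The constant is absolute, the bound is optimal already for two-objective MGDA, and the permutations can be found in randomized polynomial time. The theorem extends the matrix Steinitz lemma from sums to arbitrary functions. It improves the bound for representative perfect matchings in $r$-uniform hypergraphs from $O_r(d^2)$ to $O(d)$, with no dependence on $r$. It also gives a convergence rate that independent reshuffling cannot attain.

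## 1 Introduction

Training one model for several tasks leads to the finite-sum multi-objective problem

$$\min_{w\in\mathbb R^d}\ [\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1K\sum_{i=1}^K\ell_m(w,\xi_i).\tag{1}$$

Dynamic weighting methods such as MGDA (Désidéri, 2012) combine one stochastic gradient per objective, using weights that depend on those same gradients.

JoGBa (Anonymous) gives each objective its own sample order and chooses the $M$ orders together. Its central claim, in its Propositions 3.8 and 3.10, is that joint ordering controls the accumulated model update without the factor $M$ incurred by separate ordering. However, JoGBa balances a sum of raw gradients, whereas the model moves by a nonlinear function of the samples that meet at each step.

This creates a difficulty that is absent with one objective: even the total update over an epoch depends on the order. With perfectly balanced gradients, the total can be $\Omega(K)$ away from its average over all orders. With independent reshuffling, the distance can be of order $\sqrt K$.

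We ask whether joint ordering can balance the updates themselves, and how the error must grow with $M$. Our contributions are the following.

- We prove that every bounded rule can be balanced to error $O(\sqrt d)$, independently of $M$ and $K$ (Theorem 3.2). No continuity or other structure is required, and the bound is tight.
- We deduce a nonlinear Steinitz lemma for every norm, and a balancing theorem for arbitrary mini-batch updates that is independent of the batch size (Corollaries 3.3 and 3.4).
- For Lipschitz rules whose average update is a gradient, we reduce the noise term of the convergence rate from $(KT)^{-1/2}$ to $\tilde O(\sqrt d/(K\sqrt T))$ after $T$ epochs (Theorem 3.6 and Proposition 3.7).

Ordering cannot in general remove the bias of a rule. Section 4.3 shows that per-sample MGDA can fail under every order.

## 2 Related Works

### 2.1 Data Ordering and Vector Balancing

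GraB (Lu et al., 2022) orders the samples of one objective by vector balancing, and Cha et al. (2023) prove lower bounds over all orders. Several permutations have been studied when the step is a *sum* of $M$ vectors. CD-GraB (Cooper et al., 2023) treats this case in distributed training. Oertel et al. (2024) proved a prefix bound of $40d^5$ in every norm, independent of $M$, and Bárány (2024) improved it to $4d-2$. For sums, the epoch total does not depend on the order.

The nonlinear problem appears in combinatorics as the search for a representative perfect matching. For an edge coloring of a complete bipartite graph with $d$ colors, Alon (2020) used two-edge switches to obtain an error exponential in $d$. The closest result is due to Hogan, Scott and Tsarev (2026). For labels in the unit ball of $\ell_1^d$, they obtain $\ell_1$ error $O(d^2)$ in complete bipartite graphs and $O_r(d^2)$ in complete $r$-uniform hypergraphs. The uniformity $r$ plays the role of $M$, and their proof reduces to the bipartite case. Ours treats all objectives at once.

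A uniformly random joint order is a discrete Latin hypercube sample. Such a sample removes the additive part of a function and leaves an error of order $\sqrt K$ from the remainder (Stein, 1987; Owen, 1997).

### 2.2 Dynamic Weighting in Multi-objective Optimization

MGDA, PCGrad (Yu et al., 2020), CAGrad (Liu et al., 2021) and Nash-MTL (Navon et al., 2022) are all nonlinear in the gradients. The bias of stochastic MGDA has been addressed by growing batches (Liu & Vicente, 2021), gradient tracking (Fernando et al., 2023) and double sampling (Chen et al., 2024). We study the complementary question of how accurately one pass through the data can realize the average update of a given rule.

## 3 Proposed Method

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

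### 3.1 Joint Orders for a Nonlinear Rule

A *joint order* $\pi=(\pi^1,\dots,\pi^M)$ consists of $M$ permutations of $[K]$. Step $k$ uses the tuple $\pi(k)=(\pi^1(k),\dots,\pi^M(k))$. At fixed model parameters, an update rule is a function $\phi:[K]^M\to\mathbb R^d$. For MGDA, $\phi(x)$ is the point of least norm in the convex hull of the gradients $\nabla\ell_m(w,\xi_{x_m})$.

Let $\bar\phi$ be the average of $\phi$ over all tuples. This is the expected update when the objectives are sampled independently.

**Definition 3.1 (Joint update balancing).** The deviation of a joint order after $k$ steps is

$$D_k=\sum_{j=1}^k\big(\phi(\pi(j))-\bar\phi\big).$$

The goal is to keep all $D_k$ small.

For $M=1$ this is the herding problem. Let $A_{d,K}$ be the least number such that any $K$ vectors of norm at most one can be ordered with all centered prefix sums of norm at most $A_{d,K}$. We use two published bounds:

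- $A_{d,K}\le C\sqrt{d+\log K}$ (Banaszczyk, 2012).
- $A_{d,K}\le2d$, and this bound holds for every norm (Grinberg & Sevast'yanov, 1980).

The first can be attained in randomized polynomial time by combining Aden-Ali (2026) with Harvey & Samadi (2014). Herding leaves $D_K$ unchanged, so the new problem is to control $D_K$.

### 3.2 Sample Ordering by Crossover Balancing

Take two steps with tuples $x,y$, and a uniformly random subset of the objectives, called the *mask*. Exchanging the two samples of each masked objective gives tuples $x',y'$. This *crossover*, familiar from population genetics (Rabani et al., 1998), preserves every permutation constraint. Put

$$v=\tfrac12\big(\phi(x)+\phi(y)-\phi(x')-\phi(y')\big).\tag{2}$$

Group a set $H$ of steps into consecutive pairs, leaving one step over if necessary. Give pair $j$ an independent mask and the corresponding vector $v_j$. Define the *midpoint*

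$$Y=\sum_{k\in H}\phi(\pi(k))-\sum_jv_j.$$

If pair $j$ is kept when $\epsilon_j=1$ and crossed when $\epsilon_j=-1$, the total over $H$ becomes $Y+\sum_j\epsilon_jv_j$.

Algorithm 1 cancels the error of each half of the epoch using crossovers in the *other* half. As in cross-fitting (Chernozhukov et al., 2018), this makes an error conditionally independent of the vectors used to correct it.

**Algorithm 1: Crossover balancing.**

1. Draw $M$ independent uniform permutations. If $K<4$, go to step 5.
2. Split the steps into halves of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Form pairs, masks and vectors $v_j$ in each half.
3. For each half $H$, let $H'$ be the other half, and let $V$ have the vectors $v_j$ of $H'$ as columns.
   - Let $Y_1$ be the midpoint of $H$. Generate replicas $Y_2,\dots,Y_K$ by independently reshuffling each objective within a copy of $H$ and redrawing its masks. Let $\bar Y$ be the mean of $Y_1,\dots,Y_K$.
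   - For each $s$, choose $t_s\in\arg\min_{\|t\|_\infty\le1/2}\|Y_s-\bar Y-Vt\|$, breaking ties by a fixed rule. Let $\bar t$ be their mean.
   - Assign the fractional signs $z^{H'}=\bar t-t_1$ to the pairs of $H'$.
4. Round all fractional signs by Algorithm 2, and cross the pairs whose sign is $-1$.
5. Reorder the resulting $K$ tuples by herding the vectors $\phi(\pi(k))$.

**Algorithm 2: Unbiased rounding** (Bárány & Grinberg, 1981; Deville & Tillé, 2004).

1. While more than $d$ coordinates of $z$ lie in $(-1,1)$, find $y\ne0$ supported on them with $\sum_jy_jv_j=0$. Move to an endpoint of the segment $(z+\mathbb Ry)\cap[-1,1]^n$, chosen at random so that the mean is $z$. Here $n$ is the number of pairs.
2. Round the remaining coordinates to $\pm1$ independently, preserving their means.

Each move fixes a coordinate and preserves $\sum_jz_jv_j$. Hence the output $\epsilon$ satisfies

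$$\mathbb E\epsilon=z,\qquad \mathbb E\Big\|\sum_j(\epsilon_j-z_j)v_j\Big\|^2\le d\max_j\|v_j\|^2.\tag{3}$$

Steps 1–4 of Algorithm 1 use $O(K^2)$ evaluations of $\phi$, $2K$ convex quadratic programs, and linear algebra. For a dynamic weighting rule, all these evaluations reuse the same $MK$ per-sample losses and gradients.

### 3.3 Theoretical Analysis

If $\|\phi-\bar\phi\|\le\sigma$, independent reshuffling gives $\mathbb E\|D_K\|^2\le2K\sigma^2$ (Lemma A.1). Our main result replaces $K$ by $d$. The proof is in Appendix A.1.

**Theorem 3.2.** *Let $K,M,d\ge1$, and let $\phi:[K]^M\to\mathbb R^d$ satisfy $\|\phi(x)-\bar\phi\|\le\sigma$ for all $x$. The joint order returned by Algorithm 1 satisfies:*

1. *$\mathbb E\sum_k\psi(\pi(k))=K\bar\psi$ for every function $\psi$ on $[K]^M$;*
2. *$\mathbb E\|D_K\|^2\le Cd\,\sigma^2$;*
3. *$\max_k\|D_k\|\le A_{d,K}\,\sigma+\|D_K\|$.*

In particular, some joint order has $\|D_K\|\le C\sigma\sqrt d$. Section 4.1 gives the matching lower bound. The next two consequences are proved in Appendix A.2.

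**Corollary 3.3 (Nonlinear Steinitz lemma).** *Let $\|\cdot\|_*$ be any norm on $\mathbb R^d$, and suppose $\|\phi(x)\|_*\le1$ for all $x$. Some joint order satisfies $\max_k\|D_k\|_*\le Cd$.*

**Corollary 3.4 (Arbitrary mini-batch updates).** *Assign a vector $\phi(x)\in\mathbb R^d$ of Euclidean norm at most one to every $B$-element subset $x$ of $KB$ samples, and let $\bar\phi$ be the average. The samples can be partitioned into $K$ batches $x_1,\dots,x_K$ of size $B$ with*

$$\Big\|\sum_k\phi(x_k)-K\bar\phi\Big\|\le C\sqrt d.$$

Corollary 3.4 covers mini-batch MGDA with a shared order, gradient clipping, batch normalization and contrastive losses. Since $\|\cdot\|\le\|\cdot\|_1\le\sqrt d\|\cdot\|$, it also replaces $O_r(d^2)$ by $Cd$ in Theorem 1.6 of Hogan et al. (2026). The order $d$ is necessary there, because color counts are integers while their targets can be close to half-integers.

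We now let the parameters move. Write $u(w;x)$ for the update at $w$ on tuple $x$, and $h(w)$ for its average over $x$.

**Assumption 3.5.** Each $u(\cdot\,;x)$ is $L$-Lipschitz, and $\|u(w;x)-h(w)\|\le\sigma$. Moreover, $h=\nabla U$ for a function $U$ with $U(w_0)-\inf U\le\Delta$.

Epoch $t$ starts at $w_t$ and performs $w\leftarrow w-\alpha u(w;\pi_t(k))$ for $k=1,\dots,K$. The following results are proved in Appendix A.3.

**Theorem 3.6.** *Under Assumption 3.5, let $\pi_t$ be the output of Algorithm 1 for $\phi=u(w_t;\cdot)$. For a suitable constant step size,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla U(w_t)\|^2\le\frac{32L\Delta}{T}+\frac{C\sigma}{K}\sqrt{\frac{L\Delta\,(d+\log K)}{T}}.$$

**Proposition 3.7.** *Let $K\ge4$ be even and $T\ge2$. For every $\alpha>0$, there is a rule with $M=d=2$ satisfying Assumption 3.5 on which independent reshuffling has*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla U(w_t)\|^2\ge c\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{KT}}\Big\}.$$

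Fix $L,\Delta,\sigma$. Joint ordering keeps the full-batch rate $O(1/T)$ up to $T\approx K^2/(d+\log K)$, whereas independent reshuffling loses it beyond $T\approx K$. Constructing $\pi_t$ takes one extra gradient pass per epoch.

For longer runs, apply Theorem 3.6 with each sample duplicated about $(T/K^2)^{1/3}$ times, keeping the number of steps at $KT$. For fixed $d$ this gives $\tilde O((KT)^{-2/3})$, the rate sought by JoGBa, with permutations taken over the duplicated data.

## 4 Examples

### 4.1 The Bound Is Tight for MGDA

Let $K$ be even, $d\ge2$ and $n=\min\{d-1,K\}$. The first objective has gradients $e_1,\dots,e_n$, followed by zeros. The second has gradient $e_d$ on half of its samples and zero on the rest.

MGDA returns $(e_i+e_d)/2$ on $(e_i,e_d)$ and zero otherwise, so we may take $\sigma=1$. For $i\le n$, coordinate $i$ of the epoch total is $0$ or $1/2$, while its target is $1/4$. Every joint order therefore has $\|D_K\|\ge\sqrt n/4$.

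A rule may ignore additional objectives. Thus, for these $K,d$ and every $M\ge2$, the optimal worst-case error is $\Theta(\sigma\sqrt{\min\{d,K\}})$.

### 4.2 Comparison with Other Ordering Approaches

For two scalars, MGDA returns zero if their signs differ, and otherwise the one of smaller magnitude. Take $K$ even and gradients

$$(3,-1,3,-1,\dots),\qquad(-1,3,-1,3,\dots).$$

Then $\bar\phi=1/2$. In the displayed order, each objective has centered prefix sums bounded by $2$, and the two centered gradients cancel at every step. Yet every update is zero, as it is under any shared order.

Under independent reshuffling the total is $2N$, where $N$ counts the steps with gradients $(3,3)$. This hypergeometric variable has variance $K^2/(16(K-1))$.

| Ordering | Root-mean-square epoch error |
|---|---|
| Any shared order | $K/2$ |
| The order above, with gradients balanced separately and in sum | $K/2$ |
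| Independent reshuffling | $\Theta(\sqrt K)$ |
| Algorithm 1 | $O(1)$ |

### 4.3 Pareto Stationarity

Reaching Pareto stationarity also requires a suitable rule. Let $\ell_m(w,\xi_i)=a_{m,i}\,\rho(w)$ on $\mathbb R$, where

$$a_1=(5,-1,-1,-1,-1),\quad a_2=(1,1,1,-1,-1),\quad\rho'(w)=\min\{1,\max\{0,w+3\}\}.$$

Both objectives are smooth, Lipschitz and bounded below. On $[-2,\infty)$, the MGDA updates in an epoch sum to $-1$, whether the entry $5$ meets a $1$ or a $-1$. From $w_0=0$ with $\alpha\le1$, every sequence of joint orders therefore gives $w_t=t\alpha$. Both objective gradients remain $1/5$. Hence Theorem 3.9 of the JoGBa paper cannot hold as stated for per-sample MGDA weights.

For a rule that does converge, let $M\ge2$, and suppose the losses take values in $[0,1]$ and are $f$-Lipschitz and $f_1$-smooth. Consider the Nash-product update

$$u(w;x)=\frac1M\sum_m\Big[\prod_{m'\ne m}\Big(1-\frac{\ell_{m'}(w,\xi_{x_{m'}})}M\Big)\Big]\nabla\ell_m(w,\xi_{x_m}).$$

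It satisfies Assumption 3.5 with $U=-\prod_m(1-\mathcal L_m/M)$, $L=f_1+f^2$, $\sigma=2f$ and $\Delta=1$. The coefficients of the $\nabla\mathcal L_m$ in $\nabla U$ are positive and sum to at least $1/e$. So some convex combination of the objective gradients has norm at most $e\|\nabla U\|$, and Theorem 3.6 gives a Pareto-stationarity rate independent of $M$.

## 5 Conclusion

Joint ordering balances any bounded nonlinear update to the optimal Euclidean error, however many objectives are involved. The gain over reshuffling occurs when $d\ll K$, and Section 4.1 shows that this restriction is necessary in the worst case. Our algorithm stores per-sample gradients, and we have not evaluated it empirically. We leave open a streaming version, and whether the constant $\ell_\infty$ bound of the Komlós theorem (Guo et al., 2026) extends to $D_K$ uniformly in $M$.

## A Proofs

### A.1 Proof of Theorem 3.2

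By translation and scaling, assume $\bar\phi=0$ and $\sigma=1$. Part 3 follows by writing $D_k=(D_k-\frac kKD_K)+\frac kKD_K$ and applying the herding bound. Parts 1 and 2 are immediate for $K<4$, so assume $K\ge4$. Below, $\pi$ is the uniform joint order drawn in step 1. The lemmas are proved in Appendix A.4.

**Notation.** Let $\phi=\sum_{J\subseteq[M]}\phi_J$ be the orthogonal Hoeffding decomposition. Thus $\phi_J$ depends only on the coordinates in $J$ and has mean zero in each of them. Put

$$g=\sum_{|J|\ge2}\phi_J,\qquad\Gamma=\operatorname{avg}_x\,g(x)g(x)^\top,\qquad\text{so that }\operatorname{tr}\Gamma\le1.$$

For a set $I$ of steps, define the box $Q_I=\prod_m\pi^m(I)$ and $\Phi(I)=|I|\operatorname{avg}_{Q_I}\phi$. This is the conditional mean of $\sum_{k\in I}\phi(\pi(k))$ given $Q_I$.

Split $[K]$ recursively. An interval $I$ of size $b\ge2$ has children $I',I''$ of sizes $\lfloor b/2\rfloor,\lceil b/2\rceil$. The root has depth zero. Put

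$$X_I=\Phi(I')+\Phi(I'')-\Phi(I).$$

Functions of a single coordinate contribute zero to $X_I$ and to (2). Both kinds of vectors are therefore unchanged when $\phi$ is replaced by $g$, and they lie in the range of $\Gamma$. When applying Lemma A.4, we work in this subspace.

Fix a half $H$. Let $\mathcal G$ record $\pi$ and the masks on the other half $H'$. With sums over the pairs of $H'$, set

$$S=\sum_jv_jv_j^\top,\qquad Z=\Big\{\sum_jt_jv_j:\|t\|_\infty\le1\Big\}.$$

Note that $\|v_j\|\le2$.

**Step 1: the crossovers have enough covariance.** The half $H'$ has at least $K/7$ pairs, so Lemma A.3 gives $\mathbb ES\succeq K\Gamma/21$. Lemma A.4 with $P=\mathbb ES/2$ gives $\mathbb ES\preceq2S+2R$, where $R\succeq0$. Hence

$$K\Gamma\preceq42(S+R),\qquad\mathbb E\operatorname{tr}R\le4d.\tag{4}$$

**Step 2: the error at each depth has small covariance.** Telescoping gives

$$E_H:=\sum_{k\in H}\phi(\pi(k))-\Phi(H)=\sum_{\ell\ge1}r_\ell,\qquad r_\ell=\sum_IX_I,$$

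where $I$ ranges over the intervals of depth $\ell$ in $H$ with $|I|\ge2$. There are at most $2^\ell$ of them, and none unless $2^\ell<K$. For these depths put $\omega_\ell=(2^\ell/K)^{1/4}$. Then $\omega_\ell<1$ and $\sum_\ell\omega_\ell\le7$.

Let $T_\ell=\sum_IX_IX_I^\top$. Lemma A.2 gives $\mathbb ET_\ell\preceq C\omega_\ell^4K\Gamma$. Applying Lemma A.4 with $P=\omega_\ell^2K\Gamma$, and then Lemma A.2 again, we obtain

$$T_\ell\preceq C\omega_\ell^2K\Gamma+R_\ell,\qquad\mathbb E\operatorname{tr}R_\ell\le\frac{C2^\ell d}{\omega_\ell^2K}=C\omega_\ell^2d.$$

With $R'_\ell=R+R_\ell/\omega_\ell^2$, inequality (4) now gives

$$T_\ell\preceq C\omega_\ell^2(S+R_\ell'),\qquad\mathbb E\operatorname{tr}R'_\ell\le Cd.\tag{5}$$

**Step 3: the other half absorbs the error.** Condition on $\mathcal G$ and the boxes of depth $\ell$. Then $Z$ is fixed, and the $X_I$ in $r_\ell$ are independent and centered.

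Take conditionally independent copies $\tilde X_I$, uniform signs $\epsilon_I$ and standard Gaussians $\gamma_I$. For any convex $F$, Jensen's inequality and symmetry give

$$\mathbb EF(r_\ell)\le\mathbb EF\Big(\sum_I\epsilon_I(X_I-\tilde X_I)\Big)\le\mathbb EF\Big(2\sum_I\epsilon_IX_I\Big)\le\mathbb EF\Big(\sqrt{2\pi}\sum_I\gamma_IX_I\Big).$$

The numerical factor in the last expression is $2/\mathbb E|\gamma_I|$.

Use $F(y)=\operatorname{dist}(14y/\omega_\ell,Z)^2$ and average over the conditioning. Given the order and the masks, $\sum_I\gamma_IX_I$ is Gaussian with covariance $T_\ell$. By (5), Lemma A.5 applies with an absolute constant $a$ and gives $\mathbb EF(r_\ell)\le Cd$. Equivalently,

$$\big\|\operatorname{dist}\big(r_\ell,\tfrac{\omega_\ell}{14}Z\big)\big\|_{L^2}\le C\omega_\ell\sqrt d.$$

Since $\sum_\ell\frac{\omega_\ell}{14}Z\subseteq\frac12Z$, summing over the depths yields

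$$\big\|\operatorname{dist}(E_H,\tfrac12Z)\big\|_{L^2}\le C\sqrt d.\tag{6}$$

**Step 4: the algorithm finds the correction.** Given $\mathcal G$, the original and the fully crossed arrangements of $H$ are each uniform arrangements of $Q_H$. The midpoint averages their totals. By convexity, (6) holds with $Y_s-\Phi(H)$ in place of $E_H$, for every $s$.

The $Y_s$ are conditionally independent and identically distributed, with mean $\Phi(H)$. Convexity and Lemma A.1 give

$$\mathbb E\|\bar Y-\Phi(H)\|^2\le\frac1K\,\mathbb E\|E_H\|^2\le\frac1K\,\mathbb E\Big\|\sum_{k\in H}\phi(\pi(k))\Big\|^2\le2.$$

Thus each residual $e_s=Y_s-\bar Y-Vt_s$ has $\|e_s\|_{L^2}\le C\sqrt d$. Their mean is $\bar e=-V\bar t$, so

$$Y_1+Vz^{H'}-\Phi(H)=\bar Y-\Phi(H)+e_1-\bar e.$$

The right side has $L^2$ norm at most $C\sqrt d$.

Add this identity over both halves. The sum $\Phi(H)+\Phi(H')$ equals $X_{[K]}$, whose $L^2$ norm is at most $C$ by Lemma A.2. So the epoch total at the fractional signs has $L^2$ norm at most $C\sqrt d$. Rounding adds at most $2\sqrt d$ by (3). This proves part 2.

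**Step 5: unbiasedness.** Given $\mathcal G$, the $t_s$ are exchangeable, so $\mathbb E[z^{H'}\mid\mathcal G]=0$. By (3), the final signs on $H'$ also have conditional mean zero.

For any $\psi$, the final total on $H'$ is its midpoint plus $\sum_j\epsilon_jv_j(\psi)$, where $v_j(\psi)$ is (2) computed for $\psi$. These vectors are determined by $\mathcal G$, so the signed sum has mean zero. The midpoint has mean $|H'|\bar\psi$. Adding the two halves proves part 1. ∎

### A.2 Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** By John's theorem, after a linear change of coordinates we have $\|y\|\le\|y\|_*\le\sqrt d\,\|y\|$. Theorem 3.2 gives a joint order with $\|D_K\|_*\le Cd$. Reordering its steps by the Grinberg–Sevast'yanov bound adds at most $2d$ to every prefix. ∎

**Corollary 3.4.** The case $K=1$ is trivial. Let $K\ge2$. After centering and halving, assume $\bar\phi=0$ and $\|\phi\|\le1$.

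Split the samples uniformly at random into $B$ columns of size $K$. Let $\mu$ be the average of $\phi$ over batches containing one sample from each column. Theorem 3.2, with $M=B$, gives a partition whose total is within $C\sqrt d$ of $K\mu$. It remains to show $\mathbb E\|\mu\|^2\le4/K^2$.

Let $x,y$ be independent uniform batches of this kind, given the columns. Then $\mathbb E\|\mu\|^2=\mathbb E\langle\phi(x),\phi(y)\rangle$, and $x$ is a uniform $B$-subset. Given $x$, the batch $y$ keeps each element of $x$ independently with probability $1/K$. It replaces the others by distinct uniform elements outside $x$.

This Markov operator commutes with permutations of the samples. It is therefore a scalar $\lambda_r$ on each orthogonal eigenspace of the Johnson scheme, $0\le r\le B$. The zeroth space consists of the constants, and the $r$-th contains

$$f_r(x)=\prod_{i=1}^r\big(\mathbf 1[a_i\in x]-\mathbf 1[b_i\in x]\big)$$

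for any $2r$ distinct samples $a_i,b_i$ (see Filmus, 2016).

Evaluate the operator at a batch containing all the $a_i$ and none of the $b_i$. The probability that $y$ contains $r-j$ specified $a_i$ and $j$ specified $b_i$ is $K^{-r}q_{r,j}$, where

$$q_{r,j}=\prod_{i=0}^{j-1}\frac{(K-1)(B-r+j-i)}{B(K-1)-i}\in[0,1].$$

Expanding $f_r$ gives $\lambda_r=K^{-r}\sum_j(-1)^j\binom rjq_{r,j}$. Hence $\lambda_1=0$, and $|\lambda_r|\le(2/K)^r\le4/K^2$ for $r\ge2$. Since $\phi$ has no constant component, the claim follows. ∎

### A.3 Proofs of Theorem 3.6 and Proposition 3.7

**Theorem 3.6.** Condition on $w_t$. Write $h=h(w_t)$, $D^*=\max_k\|D_k\|$ and $\eta=\alpha K$, and suppose $\eta L\le1/8$. Theorem 3.2 gives $\mathbb ED_K=0$ and $\mathbb E(D^*)^2\le s^2$, where $s^2=C(d+\log K)\sigma^2$.

The largest displacement $\delta$ within the epoch satisfies $\delta\le\eta(\|h\|+D^*/K)+\eta L\delta$. Hence $\delta\le2\eta(\|h\|+D^*/K)$, and

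$$w_{t+1}-w_t=-\eta\Big(h+\frac{D_K}K+e\Big),\qquad\mathbb E\|e\|^2\le L^2\,\mathbb E\delta^2\le\frac{\|h\|^2}8+\frac{\eta Ls^2}{K^2}.$$

Smoothness and $\|h\|\|e\|\le\|h\|^2/4+\|e\|^2$ give

$$\begin{aligned}\mathbb EU(w_{t+1})-U(w_t)&\le-\frac{3\eta}4\|h\|^2+\eta\,\mathbb E\|e\|^2+\frac{3L\eta^2}2\Big(\|h\|^2+\frac{s^2}{K^2}+\mathbb E\|e\|^2\Big)\\&\le-\frac\eta4\|h\|^2+\frac{3L\eta^2s^2}{K^2}.\end{aligned}$$

Summing over epochs bounds the average by $4\Delta/(\eta T)+12L\eta s^2/K^2$. Choose $\eta=\min\{1/(8L),\,(K/s)\sqrt{\Delta/(LT)}\}$. ∎

**Proposition 3.7.** Write $w=(p,q)$ and put $\mu=\min\{L,1/(2\alpha KT)\}$. Take

$$u(w;i,j)=\big(Lp+\sigma(-1)^{i+j},\ \mu q\big),\qquad w_0=\big(0,\sqrt{2\Delta/\mu}\big).$$

The coordinate $q$ keeps at least half its initial value, so $\|\nabla U(w_t)\|^2\ge(Lp_t)^2+\mu\Delta/2$. This settles the case $\mu=L$.

Otherwise $\alpha LKT>1/2$. The signs $(-1)^{i+j}$ have mean zero and variance one. They have covariance $(K-1)^{-2}$ at distinct steps of an epoch, and are independent across epochs. Their covariance matrix is therefore at least $\frac89I$. For $t\ge T/2$,

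$$\mathbb E(Lp_t)^2\ge\frac89L^2\alpha^2\sigma^2\sum_{k=0}^{Kt-1}(1-\alpha L)^{2k}\ge\frac{\alpha L\sigma^2}9,$$

because every term with $k<1/(4\alpha L)$ occurs and is at least $1/2$. At least a third of the epochs have $t\ge T/2$. The average is thus at least $\alpha L\sigma^2/27+\Delta/(4\alpha KT)$, and the AM–GM inequality finishes the proof. ∎

### A.4 Technical Lemmas

We keep the notation of Appendix A.1. The first lemma is a variance form of the permutation inequalities of Carlen et al. (2006) and Barthe et al. (2011).

**Lemma A.1.** *Let $I_1,\dots,I_n$ be disjoint sets of steps. Let $F_j$ be a real function of $\pi|_{I_j}$ and an auxiliary variable, where these variables are independent of each other and of $\pi$. Then*

$$\operatorname{Var}\Big(\sum_jF_j\Big)\le2\sum_j\operatorname{Var}F_j.$$

*Proof.* The terms $F_j-\mathbb E[F_j\mid\pi]$ are orthogonal to each other and to all functions of $\pi$. So we may assume there are no auxiliary variables.

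For a transposition $\tau$, let $\partial_{m,\tau}F$ be $F$ minus its value after replacing $\pi^m$ by $\pi^m\circ\tau$. The operator $\mathcal D=\sum_{m,\tau}\partial_{m,\tau}$ is self-adjoint, its kernel consists of the constants, and

$$\mathbb E[F\,\mathcal DF]=\tfrac12\sum_{m,\tau}\mathbb E(\partial_{m,\tau}F)^2.$$

As $\tau$ ranges over all transpositions, $\pi^m\circ\tau$ and $\tau\circ\pi^m$ range over the same set. Hence $\mathcal D$ preserves the space of functions of $\pi|_{I_j}$, and so do its spectral projections.

By orthogonality, it suffices to treat functions $F_j$ in a common eigenspace with eigenvalue $\lambda>0$. Each $\partial_{m,\tau}$ annihilates all but at most two of the $F_j$. Cauchy–Schwarz gives $\lambda\,\mathbb E(\sum_jF_j)^2\le2\lambda\sum_j\mathbb EF_j^2$. ∎

**Lemma A.2.** *Every split satisfies $\mathbb E[X_I\mid Q_I]=0$, and*

$$\mathbb E[X_IX_I^\top]\preceq C\Gamma,\qquad\mathbb E\big[\|X_I\|^2X_IX_I^\top\big]\preceq C\Gamma.$$

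*Proof.* Put $b=|I|$ and $Q=Q_I$. Given $Q$, each child box is a product of independent uniform $b'$-subsets of the sides of $Q$, with $b'\ge b/3$. This gives the conditional mean.

If $b<32$, then $\|X_I\|\le2b$. Jensen's inequality also gives $\mathbb E\langle y,X_I\rangle^2\le4b^2y^\top\Gamma y$ for every $y$. Both claims follow.

Let $b\ge32$ and condition on $Q$. For $f:Q\to\mathbb R$, let $\mathcal Af$ be its average over a given child box, and let $f_J$ be its Hoeffding components on $Q$. Following the induction of Bonami (1970), we show

$$\|\mathcal Af\|_{L^4}^2\le\sum_J(32/b)^{|J|}\operatorname{avg}_Qf_J^2.\tag{7}$$

First take numbers $a_1,\dots,a_b$ with mean zero and mean square $s^2$. Convex moments of a sample sum are no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $\operatorname{avg}_ia_i^4\le bs^4$, the average over a uniform $b'$-subset has fourth moment at most

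$$\frac{(b'b+3b'^2)s^4}{b'^4}\le(8/b)^2s^4.\tag{8}$$

Now induct on the number of coordinates, the case of constants being trivial. Write $f=f^0+f^1$, where $f^0$ is the average over the last coordinate. Put $\beta=\mathcal Af^0$ and $W=\mathcal Af^1$. Given the subsets in the earlier coordinates, $\beta$ is fixed and $W$ is centered. Using $4\beta W^3\le2\beta^2W^2+2W^4$, we get

$$\mathbb E(\beta+W)^4\le\mathbb E\beta^4+8\,\mathbb E\beta^2W^2+3\,\mathbb EW^4\le\big(\|\beta\|_{L^4}^2+4\|W\|_{L^4}^2\big)^2.$$

Apply (8) conditionally, with $a_i$ the average of $f^1(\cdot,i)$ over the earlier subsets. Minkowski's inequality gives $\|W\|_{L^4}^2\le(8/b)\operatorname{avg}_i\|a_i\|_{L^4}^2$. The induction hypothesis for $f^0$ and each $f^1(\cdot,i)$ proves (7).

Write $X_I(f)$ for the split computed from $f$. Components with $|J|\le1$ cancel in it. So (7), applied to the remaining components on both children, yields

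$$\|X_I(f)\|_{L^4}^2\le32^2\operatorname{avg}_Qf^2.$$

Summing this over the coordinates of $\phi$ gives $\mathbb E[\|X_I\|^4\mid Q]^{1/2}\le32^2$. Applying it to $f=\langle y,g\rangle$ gives

$$\mathbb E[\langle y,X_I\rangle^4\mid Q]^{1/2}\le32^2\operatorname{avg}_Q\langle y,g\rangle^2.$$

Both claims follow from Cauchy–Schwarz and $\mathbb E\operatorname{avg}_Q\langle y,g\rangle^2=y^\top\Gamma y$. ∎

**Lemma A.3.** *For $K\ge4$, each crossover vector satisfies $\mathbb Evv^\top\succeq\Gamma/3$.*

*Proof.* Put $\rho=-1/(K-1)$. Each of $x,y,x',y'$ is uniform, and different objectives are independent.

In one coordinate, the transition from $x$ to $y$, or from $x'$ to $y'$, multiplies mean-zero functions by $\rho$. For the four mixed pairs, such as $(x,x')$, the factor is $(1+\rho)/2$. Expanding (2) gives

$$\mathbb Evv^\top=\sum_Jc_{|J|}\operatorname{avg}\phi_J\phi_J^\top,\qquad c_r=1+\rho^r-2\Big(\frac{1+\rho}2\Big)^r.$$

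Here $c_0=c_1=0$, and $c_r\ge1-\frac1{27}-\frac12>\frac13$ for $r\ge2$. ∎

**Lemma A.4.** *Let the random vectors $W_j$ have the dependence structure of Lemma A.1. Put $T=\sum_jW_jW_j^\top$, and fix $P\succ0$. There is a random matrix $R\succeq0$ such that*

$$\pm(T-\mathbb ET)\preceq P+R,\qquad\mathbb E\operatorname{tr}R\le\tfrac12\sum_j\mathbb E\big[\|W_j\|^2\,W_j^\top P^{-1}W_j\big].$$

*Proof.* Let $N=T-\mathbb ET$ and $R=NP^{-1}N/4$. The first claim follows from $(P\mp N/2)P^{-1}(P\mp N/2)\succeq0$. For the second, write $\operatorname{tr}R=\|P^{-1/2}N\|_F^2/4$ and apply Lemma A.1 to each entry of $\sum_jP^{-1/2}W_jW_j^\top$. ∎

**Lemma A.5.** *Fix vectors $v_j\in\mathbb R^d$ with $\|v_j\|\le2$, and define $S$ and $Z$ as in Appendix A.1. Let $G$ be a centered Gaussian vector with covariance at most $a(S+R)$, where $a>0$ and $R\succeq0$. Then*

$$\|\operatorname{dist}(G,Z)\|_{L^2}\le2a\sqrt d+\sqrt{a\operatorname{tr}R}.$$

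*Proof.* The squared distance to $Z$ is convex, so adding an independent centered Gaussian can only increase its mean. We may therefore assume that $G$ is a sum of independent Gaussians with covariances $aS$ and $aR$. By the triangle inequality, it remains to treat $G\sim N(0,aS)$.

The function

$$\Psi(y)=\sum_j\log\cosh\langle y,v_j\rangle+2a\|y\|^2$$

is smooth and strongly convex. Let $y=y(G)$ solve $\nabla\Psi(y)=G$, and put $t_j=\tanh\langle y,v_j\rangle$. Then

$$G=\sum_jt_jv_j+4ay,\qquad\text{so}\qquad\operatorname{dist}(G,Z)\le4a\|y\|.$$

The Jacobian of $y(G)$ is

$$\mathcal J=\Big(4aI+\sum_j(1-t_j^2)v_jv_j^\top\Big)^{-1}.$$

It satisfies $\sum_j(1-t_j^2)v_j^\top\mathcal Jv_j\le d$ and $v_j^\top\mathcal Jv_j\le1/a$. Gaussian integration by parts therefore gives

$$\mathbb E\langle y,G\rangle=a\,\mathbb E\sum_jv_j^\top\mathcal Jv_j\le ad+\mathbb E\sum_jt_j^2.$$

On the other hand, $s\tanh s\ge\tanh^2s$ implies $\langle y,G\rangle\ge\sum_jt_j^2+4a\|y\|^2$. Hence $\mathbb E\|y\|^2\le d/4$, and $\mathbb E\operatorname{dist}(G,Z)^2\le4a^2d$. ∎
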